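\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{.2cm}\noindent{\bf #1}}

\title{When two points suffice: an exact reduction theorem for mean-dispersion bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleer, van Leeuwaarden and Verseveldt gave sufficient conditions under which two-point distributions maximize a ratio of expectations, given the mean and a convex dispersion measure. We give necessary and sufficient conditions. They are expressed through one function of one variable, an index that compares the Jensen gaps of the objective with those of the dispersion function. The index also gives an integral formula for the tight bound, whether or not two points suffice. We then determine which continuous objectives of linear growth reduce to two points for every dispersion measure, and prove an exact reduction theorem with additional moment constraints. Finally, we settle the conjecture of the same authors on robust pricing with $p$th power deviation. It holds for $1<p\le p^*$, where $3<p^*<4$, and its optimality claim fails for all larger $p$.
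\end{abstract}

\section{Introduction}
Let $X$ have mean zero and variance $\sigma^2<1$. Cantelli's bound $\P(X\ge1)\le\sigma^2/(1+\sigma^2)$ is attained by a distribution with two atoms. Chebyshev's bound $\P(|X|\ge1)\le\sigma^2$ uses the same information but needs three atoms, at $-1$, $0$ and $1$. The difference matters because the two-point distributions with a given mean and variance form a one-parameter family. When they suffice, a search over all distributions becomes a search along a curve.

In this paper we determine when this happens for the problem
\begin{align}\label{eq:ratio}
\mbox{maximize } & \frac{\E(\psi_u(X))}{\E(\psi_\ell(X))}\\ \nonumber
\mbox{subject to } & \E(X)=\mu \ \mbox{ and } \ \E(\varphi(X))=s,
\end{align}
where the dispersion function $\varphi$ is strictly convex and superlinear. Our starting point is the main theorem of Kleer, van Leeuwaarden and Verseveldt \cite[Theorem 2.1]{KLV}. It reduces \eqref{eq:ratio} to two-point distributions under two hypotheses on the objective. First, on each side of a threshold $t$, the function $\psi_u$ is concave and non-decreasing and $\psi_\ell$ is convex and non-increasing. Second, the objective of a two-point distribution does not decrease when its right atom moves to the right. Neither hypothesis is necessary, and we replace them by an exact criterion.

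\head{Earlier reductions.} Three atoms suffice in problems of this type by the classical theory of moments \cite{Rog,Kem}; see \cite{vE,SM} for recent versions with fractional objectives. Duality certifies a two-point solution through a majorant of the objective that touches it at both atoms, but such a majorant has to be found for each $(\mu,s)$. For the variance, Birge and Dul\'a \cite{BD} and Popescu \cite{Pop} gave sufficient conditions for its existence, chiefly that the derivative of the function being maximized is first convex and then concave; see also \cite{Tim}. With more moments, the Markov--Krein theorem \cite{KS} covers objectives that form a Chebyshev system together with the constraints. For general dispersion on a bounded interval, van Eck et al.~\cite{EKL} bound tail probabilities and conditional expectations, and find that both two-point and three-point solutions occur. We know of no earlier characterization beyond the dual certificate itself.

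\head{Our framework.} Dinkelbach's parametrization \cite{Din} replaces the ratio in \eqref{eq:ratio} by the expectation of $\psi=\psi_u-r\psi_\ell$. To $\psi$ we attach the index
\[
\kappa(x)=\sup\frac{\E(\psi(Y))-\psi(x)}{\E(\varphi(Y))-\varphi(x)},
\]
where $Y$ ranges over the two-point random variables with mean $x$. For smooth $\psi$ and $\varphi(x)=x^2$, this is the constant in the sharpened Jensen inequality of Liao and Berg \cite{LB} and, up to a factor two, in the sharp quadratic majorization of de Leeuw and Lange \cite{dLL}. We show that the shape of $\kappa$ solves the moment problem for all $(\mu,s)$ at once. Apart from effects at infinity, which we also describe, two atoms are extremal exactly when $\kappa$ is at least as large between them as at them, and third atoms occur exactly at the local minima of $\kappa$. For Cantelli's bound, $\kappa(x)=(1-x)^{-2}$ on $(-\infty,1)$. For Chebyshev's bound, $\kappa(x)=(1-|x|)^{-2}$ on $(-1,1)$, and the minimum at $0$ is the third atom.

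\head{Applications.} The criterion gives two-point solutions for higher partial moments and conditional moments, which are not piecewise concave. We also return to robust monopoly pricing, solved for the variance in \cite{GPT} and for the mean absolute deviation in \cite{KLV}. For the $p$th power deviation, \cite[Conjecture 4.1]{KLV} predicts which of two candidate prices is optimal. We decide this for every $p>1$.

\head{Contributions.}
\begin{itemize}
\item For upper semicontinuous objectives on any closed interval, we obtain a formula for the tight bound (Theorem \ref{thm:value}) and a necessary and sufficient condition for the two-point reduction at a given $(\mu,s)$ (Theorem \ref{thm:exact}). A unimodality condition on $\kappa$ gives the reduction for all $(\mu,s)$, and is necessary outside a degenerate class (Theorem \ref{thm:global}).
\item The hypotheses on the objective in \cite{KLV} do not involve $\varphi$. For continuous $\psi$ of linear growth we find the weakest hypothesis of this kind (Theorem \ref{thm:universal}).
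\item Additional moment constraints are proposed as an open direction in \cite{KLV}. With $2k-1$ moments and a dispersion constraint, we characterize the smooth objectives for which $k+1$ atoms suffice on every compact interval (Theorem \ref{thm:moments}). The general bound is $2k+1$.
\item We prove the pricing conjecture up to a threshold $p^*\in(3,4)$, which includes the whole heavy-tailed range, and disprove it beyond (Theorem \ref{thm:pricing}).
\end{itemize}

\head{Outline.} Section \ref{sec:red} introduces the index and proves the exact reduction. Section \ref{sec:classes} treats classes of objectives and additional moments. Section \ref{sec:pricing} concerns pricing, and Section \ref{sec:concl} lists open questions.

\section{Exact reduction to two-point distributions}\label{sec:red}
Let $I\subseteq\R$ be a closed interval with non-empty interior $I^\circ$; the setting of \cite{KLV} is $I=\R$. Let $\mathcal P(\mu,s,\varphi)$ be the set of distributions on $I$ with $\E(X)=\mu$ and $\E(\varphi(X))=s$. We first study
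\[
V(\mu,s)=\sup_{\P\in\mathcal P(\mu,s,\varphi)}\E(\psi(X)),
\]
and return to ratios in Section \ref{sec:frac}. A distribution attaining this supremum is \emph{extremal}. We write $V_2(\mu,s)$ for the supremum over the two-point members of $\mathcal P(\mu,s,\varphi)$, and say that \emph{the reduction holds} if $V_2=V$.

\begin{assumption}[Dispersion]\label{ass:phi}
The function $\varphi:I\to\R$ is continuous and strictly convex, and $\varphi(x)/|x|\to\infty$ at each infinite end of $I$.
\end{assumption}

\begin{assumption}[Objective]\label{ass:psi}
The function $\psi:I\to\R$ is upper semicontinuous, and $\gamma:=\max\{\gamma_-,\gamma_+\}<\infty$. Here $\gamma_\pm=\limsup_{x\to\pm\infty}\psi(x)/\varphi(x)$, with $\gamma_\pm=-\infty$ if $I$ is bounded on that side.
\end{assumption}

Both assumptions are in force up to Section \ref{sec:frac}. We write $h_\lambda=\psi-\lambda\varphi$. If $\lambda>\gamma$, then $h_\lambda$ plus any affine function tends to $-\infty$ at the infinite ends of $I$, and so attains its maximum.

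\subsection{Two-point distributions}
The distribution with mean $\mu$ and atoms $v_1<\mu<v_2$ has masses $w_2=(\mu-v_1)/(v_2-v_1)$ and $w_1=1-w_2$. Its dispersion is
\[
f(v_1,v_2)=w_1\varphi(v_1)+w_2\varphi(v_2)=\varphi(v_1)+(\mu-v_1)\frac{\varphi(v_2)-\varphi(v_1)}{v_2-v_1}.
\]
As in \cite[Section 2.1]{KLV}, $f$ is continuous and increases strictly when either atom moves away from $\mu$. With one atom fixed, it tends to $\varphi(\mu)$ as the other approaches $\mu$, and to $\infty$ as the other diverges. We put $f=\infty$ if an argument is infinite.

Call $(\mu,s)$ \emph{admissible} if $\mu\in I^\circ$ and $\varphi(\mu)<s<f(\inf I,\sup I)$. In all other cases $\mathcal P(\mu,s,\varphi)$ has at most one element. A pair $v_1<\mu<v_2$ in $I$ is \emph{feasible} if $f(v_1,v_2)=s$. Let $a<\mu<b$ be in $I$ and let $X$ have mean $\mu$. Comparing $\varphi$ with its secant through $a$ and $b$ gives
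\begin{equation}\label{eq:secant}
\begin{split}
\E(\varphi(X))&\le f(a,b)\quad\text{if }\P(a\le X\le b)=1,\\
\E(\varphi(X))&\ge f(a,b)\quad\text{if }\P(a<X<b)=0.
\end{split}
\end{equation}

\subsection{The index}
For $a<x<b$, the Jensen gap of a function $h$ is
\[
Dh(a,x,b)=\frac{b-x}{b-a}h(a)+\frac{x-a}{b-a}h(b)-h(x).
\]
For $x\in I^\circ$ define
\begin{equation}\label{eq:kappa}
\kappa(x)=\sup_{a,b\in I,\ a<x<b}\ \frac{D\psi(a,x,b)}{D\varphi(a,x,b)}\in(-\infty,\infty],
\end{equation}
and put $\kappa=-\infty$ at the finite endpoints of $I$.

Following \cite{Kem}, we work with majorants and contact sets. A \emph{majorant} is a pair $(L,\lambda)$, with $L$ affine and $\lambda\in\R$, such that $\psi\le L+\lambda\varphi$ on $I$. This forces $\lambda\ge\gamma$. Its \emph{contact set} is the closed set on which equality holds. Any member of $\mathcal P(\mu,s,\varphi)$ that is concentrated on a contact set is extremal. The next proposition recovers contact sets from the index.

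\begin{proposition}\label{prop:index}
Let $\lambda\in\R$.
\begin{itemize}
\item[\rm(i)] A point $x\in I^\circ$ lies in the contact set of some majorant $(L,\lambda)$ if and only if $\kappa(x)\le\lambda$.
\item[\rm(ii)] The index is lower semicontinuous, and $\kappa\ge\gamma$ on $I^\circ$.
\item[\rm(iii)] If $a<b$ lie in the contact set of a majorant $(L,\lambda)$, then
\begin{equation}\label{eq:level}
\max\{\kappa(a),\kappa(b)\}\le\lambda\le\kappa(x)\qquad\text{for all }x\in(a,b).
\end{equation}
Conversely, assume \eqref{eq:level}, and assume that $\lambda>\gamma$ or that $\kappa>\lambda$ on $(a,b)$. If $L$ interpolates $h_\lambda$ at $a$ and $b$, then $(L,\lambda)$ is a majorant, and its contact set contains every $x\in[a,b]$ with $\kappa(x)\le\lambda$.
\item[\rm(iv)] If $\lambda>\gamma$, every interval on which $\kappa\ge\lambda$ is bounded.
\item[\rm(v)] If $h_\lambda$ is concave on a closed interval $K\subseteq I$, and $\kappa\le\lambda$ at the finite endpoints of $K$, then $\kappa\le\lambda$ on $K$.
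\end{itemize}
\end{proposition}

\begin{proof}
(i) The inequality $\kappa(x)\le\lambda$ says that $Dh_\lambda(a,x,b)\le0$ whenever $a<x<b$, that is,
\[
\frac{h_\lambda(b)-h_\lambda(x)}{b-x}\le\frac{h_\lambda(x)-h_\lambda(a)}{x-a}.
\]
This holds exactly when some slope separates the two families of quotients, which means that a line through $(x,h_\lambda(x))$ lies above $h_\lambda$.

(ii) For fixed $a$ and $b$, the ratio in \eqref{eq:kappa} is lower semicontinuous in $x\in(a,b)$. Hence $\{\kappa>\lambda\}$ is open. The lower bound follows from (i).

(iii) The first claim follows from (i) and $Dh_\lambda(a,x,b)=L(x)-h_\lambda(x)\ge0$. For the converse let $g=h_\lambda-L$. If $g(y)>0$ for some $y>b$, then $Dg(a,b,y)>0$, which contradicts $\kappa(b)\le\lambda$. The same argument applies to $y<a$, so $g\le0$ outside $(a,b)$.

Suppose that $g(y)>0$ for some $y\in(a,b)$. Then $g$ attains its global maximum in $(a,b)$, at a point where $\kappa\le\lambda$. This is impossible if $\kappa>\lambda$ on $(a,b)$. If instead $\lambda>\gamma$, fix $0<\eps_0<\lambda-\gamma$. Outside some compact set $K\supseteq[a,b]$ we have $g+\eps\varphi\le0$ for all $\eps\in(0,\eps_0]$. On $K\setminus(a,b)$ we have $g+\eps\varphi\le\eps\max_K|\varphi|$. For small $\eps$, the global maximum of $g+\eps\varphi$ is therefore attained at some $x\in(a,b)$. Then $\kappa(x)\le\lambda-\eps$ by (i), contradicting \eqref{eq:level}. Thus $g\le0$ on $I$. Finally, if $x\in(a,b)$ and $\kappa(x)\le\lambda$, then $-g(x)=Dg(a,x,b)\le0$, so $g(x)=0$.

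(iv) Let $\gamma<\lambda'<\lambda$, and suppose that $I$ is unbounded above. Let $x_m$ maximize $h_{\lambda'}(x)+mx$. Then $\kappa(x_m)\le\lambda'$, and $x_m\to\infty$ as $m\to\infty$ because $h_{\lambda'}$ is bounded above. The other side is symmetric.

(v) Continue $h_\lambda|_K$ past each endpoint of $K$ in $I^\circ$ by the line that (i) provides there. The resulting function is concave, lies above $h_\lambda$ and equals it on $K$. Apply (i) to its supporting lines.
\end{proof}

If $\psi$ and $\varphi$ are differentiable at $x$, the line in (i) must be the tangent to $h_\lambda$. In that case
\begin{equation}\label{eq:smooth}
\kappa(x)=\sup_{y\ne x}\frac{\psi(y)-\psi(x)-\psi'(x)(y-x)}{\varphi(y)-\varphi(x)-\varphi'(x)(y-x)}.
\end{equation}

\subsection{The tight bound}
We need the following form of moment duality. Call a majorant \emph{optimal} if $V(\mu,s)=L(\mu)+\lambda s$. Its contact set then carries every extremal distribution.

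\begin{proposition}\label{prop:dual}
For admissible $(\mu,s)$ an optimal majorant exists. The contact set of any optimal majorant $(L,\lambda)$ carries a distribution $\Q$ with mean $\mu$ and $\E_\Q(\varphi(X))\le s$. If $\lambda>\gamma$, the contact set is compact and $\E_\Q(\varphi(X))=s$.
\end{proposition}

\begin{proof}
The function $V$ is finite and concave on the convex set of attainable moment pairs, and $(\mu,s)$ is an interior point of this set. A supergradient gives $V(\mu',s')\le L(\mu')+\lambda s'$, with equality at $(\mu,s)$. Evaluating at point masses shows that $(L,\lambda)$ is a majorant.

For any optimal majorant, $g=L+\lambda\varphi-\psi$ is non-negative and lower semicontinuous, and $\E(g(X))\to0$ along a maximizing sequence of distributions. Since $\varphi$ is superlinear, this sequence is tight and $X$ is uniformly integrable. A weak limit point $\Q$ therefore has mean $\mu$, dispersion at most $s$, and $\E_\Q(g(X))=0$. If $\lambda>\gamma$, then $g\ge\eps\varphi>0$ outside a compact set $K$, for some $\eps>0$. So the contact set lies in $K$, and $\E(\varphi(X);X\notin K)\to0$ along the sequence. Hence the dispersion passes to the limit.
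\end{proof}

For admissible $(\mu,u)$ define
\[
\Lambda_\mu(u)=\sup\Big\{\inf_{v_1<x<v_2}\kappa(x)\ :\ v_1<\mu<v_2,\ f(v_1,v_2)=u\Big\}.
\]
This quantity involves two-point distributions only. Nevertheless it determines the tight bound even when the reduction fails.

\begin{theorem}\label{thm:value}
The function $\Lambda_\mu$ is finite, and for every admissible $(\mu,s)$,
\begin{equation}\label{eq:value}
V(\mu,s)=\psi(\mu)+\int_{\varphi(\mu)}^s\Lambda_\mu(u)\,du.
\end{equation}
\end{theorem}

\begin{proof}
Let $(L,\lambda)$ be optimal at $(\mu,s)$, with contact set $C$, and let $\Q$ be as in Proposition \ref{prop:dual}. We claim that
\begin{equation}\label{eq:sandwich}
\Lambda_\mu(u)\ge\lambda\ \text{ for }u<s,\qquad \Lambda_\mu(u)\le\lambda\ \text{ for }u>s.
\end{equation}
If $\lambda=\gamma$, the first inequality follows from $\kappa\ge\gamma$. If $\lambda>\gamma$, let $a=\min C$ and $b=\max C$. Since $\Q$ has dispersion $s>\varphi(\mu)$, we have $a<\mu<b$, and $s\le f(a,b)$ by \eqref{eq:secant}. So $(a,b)$ contains a pair with dispersion $u$, and \eqref{eq:level} gives the first inequality. For the second, suppose that $f(v_1,v_2)=u$ and $\kappa>\lambda$ on $(v_1,v_2)$. This interval misses $C$, so \eqref{eq:secant} gives $u\le\E_\Q(\varphi(X))\le s$.

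Wherever the concave function $V(\mu,\cdot)$ is differentiable, its derivative is the multiplier $\lambda$. By \eqref{eq:sandwich}, $\Lambda_\mu(u)$ therefore lies between the one-sided derivatives of $V(\mu,\cdot)$ at $u$. It remains to show that $V(\mu,s)\to\psi(\mu)$ as $s\downarrow\varphi(\mu)$. Concavity gives $\liminf V(\mu,s)\ge\psi(\mu)$. Let $d$ be $\varphi$ minus a supporting line at $\mu$, so that $d>0$ away from $\mu$. By Assumption \ref{ass:psi}, for each $\eps>0$ there is an $M$ with $\psi\le\psi(\mu)+\eps+Md$. Hence $V(\mu,s)\le\psi(\mu)+\eps+M(s-\varphi(\mu))$, which gives the matching upper limit.
\end{proof}

\subsection{Reduction criterion}
On an unbounded interval, part of the dispersion can be spent on a vanishing mass far away, where it earns the rate $\gamma$. The index tells us when this matters. If $\kappa(\mu)>\gamma$, let $(\alpha,\beta)$ be the component of the open set $\{\kappa>\gamma\}$ that contains $\mu$, and put
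\[
s^*(\mu)=f(\alpha,\beta).
\]
An admissible $(\mu,s)$ is \emph{unsaturated} if $\kappa(\mu)>\gamma$ and $s<s^*(\mu)$. On a bounded interval every admissible pair is unsaturated.

For $u<s^*(\mu)$, some pair with dispersion $u$ has $[v_1,v_2]\subset(\alpha,\beta)$, so $\Lambda_\mu(u)>\gamma$ by lower semicontinuity. By \eqref{eq:sandwich}, every optimal majorant at an unsaturated pair thus has $\lambda>\gamma$, and the distribution $\Q$ is extremal. We can now state the main result.

\begin{theorem}\label{thm:exact}
Let $(\mu,s)$ be admissible.
\begin{itemize}
\item[\rm(i)] If $(\mu,s)$ is unsaturated, the reduction holds if and only if some feasible pair satisfies
\begin{equation}\label{eq:criterion}
\max\{\kappa(v_1),\kappa(v_2)\}\le\inf_{v_1<x<v_2}\kappa(x).
\end{equation}
\item[\rm(ii)] If $\kappa(\mu)>\gamma$ and $s\ge s^*(\mu)$, the reduction holds if and only if, for some feasible pair, $h_\gamma$ agrees with one affine function on $\{v_1,\alpha,\beta,v_2\}$.
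\item[\rm(iii)] If $\kappa(\mu)=\gamma$ and $\psi$ is continuous at $\mu$, the reduction holds. If $\psi$ merely has one-sided limits at $\mu$, it holds if and only if $h_\gamma$ agrees with one affine function on $\{v_1,\mu,v_2\}$ for some feasible pair, or $\psi(\mu-)=\psi(\mu)$ and $\gamma_+=\gamma$, or $\psi(\mu+)=\psi(\mu)$ and $\gamma_-=\gamma$.
\end{itemize}
In each case, the feasible pairs described are exactly the extremal two-point distributions.
\end{theorem}

\begin{proof}
Take feasible pairs whose objective tends to $V_2$, and pass to a subsequence along which both atoms converge in $[-\infty,\infty]$. If both limits are finite, they form a feasible pair, which attains $V_2$ by upper semicontinuity. Otherwise, suppose that $v_2\to\infty$; the case $v_1\to-\infty$ is symmetric. Feasibility forces $v_1\uparrow\mu$, $w_2\to0$ and $w_2\varphi(v_2)\to s-\varphi(\mu)$. Hence
\begin{equation}\label{eq:escape}
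V_2\le\limsup_{x\uparrow\mu}\psi(x)+\gamma_+(s-\varphi(\mu))\le\psi(\mu)+\gamma(s-\varphi(\mu)).
\end{equation}
If $\kappa(\mu)>\gamma$, the right-hand side is smaller than $V$ by \eqref{eq:value}. So in cases (i) and (ii), the reduction holds if and only if some feasible pair is extremal.

(i) An extremal pair lies in the contact set of an optimal majorant, and \eqref{eq:level} gives \eqref{eq:criterion}. Conversely, let a feasible pair satisfy \eqref{eq:criterion}, and let $\lambda$ be the infimum there. Then $\lambda\le\Lambda_\mu(s)<\infty$. If $\lambda\le\gamma$, neither atom lies in $(\alpha,\beta)$, which contradicts $s<s^*(\mu)$. So $\lambda>\gamma$, and Proposition \ref{prop:index}(iii) places both atoms in one contact set.

(ii) Here $\alpha$, $\beta$ and $\gamma$ are finite. Proposition \ref{prop:index}(iii) gives a majorant $(L,\gamma)$ with contact at $\alpha$ and $\beta$. It is optimal at $(\mu,s^*(\mu))$. By \eqref{eq:value} and $\Lambda_\mu\ge\gamma$, it is also optimal at $(\mu,s)$. A feasible pair is therefore extremal exactly when $h_\gamma=L$ at both atoms.

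(iii) By Proposition \ref{prop:index}(i), some majorant $(L,\gamma)$ has contact at $\mu$. Together with \eqref{eq:value} this gives $V=\psi(\mu)+\gamma(s-\varphi(\mu))$. So a feasible pair is extremal exactly when $Dh_\gamma(v_1,\mu,v_2)=0$. If no such pair exists, $V_2=V$ requires equality throughout \eqref{eq:escape} or its mirror image, which is the stated condition. Conversely, let $\psi(\mu-)=\psi(\mu)$ and $\gamma_+=\gamma$. Every large $v_2$ belongs to a feasible pair. Letting $v_2\to\infty$ with $\psi(v_2)/\varphi(v_2)\to\gamma$, the objective tends to $V$. The other case is symmetric, and one of the two applies if $\psi$ is continuous at $\mu$.
\end{proof}

We next ask when the reduction holds for all $(\mu,s)$. A function $g$ is \emph{unimodal} if $g(x_2)\ge\min\{g(x_1),g(x_3)\}$ whenever $x_1<x_2<x_3$. This includes monotone functions. Local minima below need not be strict.

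\begin{condition}\label{cond}
The index is unimodal on each component of $\{\kappa>\gamma\}$. If $I$ is unbounded, so is each of these components.
\end{condition}

\begin{theorem}\label{thm:global}
\mbox{}
\begin{itemize}
\item[\rm(i)] If $(\mu,s)$ is unsaturated and $\kappa$ is unimodal on $(\alpha,\beta)$, some two-point distribution is extremal. Under {\rm Condition \ref{cond}}, the reduction holds at every admissible $(\mu,s)$ for which $\psi$ is continuous at $\mu$.
\item[\rm(ii)] All extremal distributions at all unsaturated pairs are two-point distributions if and only if $\kappa$ has no local minimum in $\{\kappa>\gamma\}$.
\item[\rm(iii)] Suppose that all contact sets are countable. If the reduction holds at every admissible $(\mu,s)$ for which $\psi$ is continuous at $\mu$, then {\rm Condition \ref{cond}} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take an optimal majorant $(L,\lambda)$. Since $\lambda>\gamma$, its contact set $C$ is compact and carries an extremal distribution. With $a=\min C$ and $b=\max C$ we have $a<\mu<b$ and $s\le f(a,b)$. By \eqref{eq:level}, $(a,b)\subseteq(\alpha,\beta)$. Hence $U=\{x\in(a,b):\kappa(x)>\lambda\}$ is an open interval, possibly empty, and $C=[a,b]\setminus U$ by Proposition \ref{prop:index}(iii).

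The remaining step is a case of Fenchel's refinement of Carath\'eodory's theorem. If $\mu\in U=(c,d)$, then $f(c,d)\le s\le f(a,b)$ by \eqref{eq:secant}, so $f=s$ somewhere on $[a,c]\times[d,b]$. If $\mu\notin U$, then $C$ contains $[a,\mu]$ or $[\mu,b]$, say the former, and $f(v_1,b)=s$ for some $v_1\in[a,\mu)$. In both cases $C$ contains a feasible pair.

Under Condition \ref{cond}, every admissible pair with $\kappa(\mu)>\gamma$ is unsaturated. The other pairs are covered by Theorem \ref{thm:exact}(iii).

(ii) Suppose that an extremal distribution at an unsaturated pair has support points $a<c<b$. They lie in the contact set of a majorant with $\lambda>\gamma$. By \eqref{eq:level}, $\kappa(c)=\lambda\le\kappa$ on $(a,b)$, so $c$ is a local minimum.

Conversely, let $\lambda=\kappa(c)>\gamma$ and $\kappa\ge\lambda$ on $[x_1,x_3]$, where $x_1<c<x_3$. Then $\lambda$ is finite because $\Lambda_c$ is. By Proposition \ref{prop:index}(ii) and (iv), there are a largest $a\le x_1$ and a smallest $b\ge x_3$ at which $\kappa\le\lambda$. They satisfy \eqref{eq:level}, so some majorant $(L,\lambda)$ has contact at $a$, $c$ and $b$. Any distribution with exactly these atoms is extremal for its own mean and dispersion. This pair is unsaturated, since $s<f(a,b)\le s^*(\mu)$.

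(iii) If $\kappa$ is not unimodal on a component, it has a local minimum there by lower semicontinuity. Take $a<c<b$ and $(L,\lambda)$ as in (ii). The continuity points of an upper semicontinuous function are dense, so we can choose one, $\mu$, in $(a,b)$. The distributions on $\{a,c,b\}$ with mean $\mu$ have dispersions that fill an interval of positive length, and $(L,\lambda)$ is optimal for every $s$ in its interior. By Theorem \ref{thm:exact}(i), the reduction at such an $s$ requires a feasible pair in the contact set. Only countably many $s$ have one.

If a component is bounded and $I$ is not, choose a continuity point $\mu$ in that component. The same counting argument applies to $s>s^*(\mu)$, using the majorant in the proof of Theorem \ref{thm:exact}(ii).
\end{proof}

Contact sets are countable if, for instance, $\psi$ and $\varphi$ are real analytic and $\psi$ is not a linear combination of $1$, $x$ and $\varphi$. Section \ref{sec:universal} shows that this hypothesis cannot simply be dropped from (iii).

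\subsection{Fractional objectives}\label{sec:frac}
Let $\psi_u$ and $\psi_\ell$ be integrable, with $\E(\psi_\ell(X))>0$, under every member of $\mathcal P(\mu,s,\varphi)$. Let $R$ be the value of \eqref{eq:ratio}, let $R_2$ be its value over two-point distributions, and put $\psi_r=\psi_u-r\psi_\ell$. The following standard argument \cite{Din,vE} transfers the results above to ratios.

\begin{proposition}\label{prop:frac}
If the reduction holds for $\psi_r$ along a sequence $r\uparrow R$ with $r<R$, then $R_2=R$. Suppose now that $R$ is finite and that $\E(\psi_\ell(X))$ is bounded away from $0$ and $\infty$ on $\mathcal P(\mu,s,\varphi)$. Then $R$ is the unique $r$ for which $\psi_r$ has $V=0$, and $R_2=R$ if and only if the reduction holds for $\psi_R$.
\end{proposition}

\begin{proof}
For $r<R$ the function $\psi_r$ has $V>0$. The reduction then gives a two-point distribution with $\E(\psi_r(X))>0$, so $R_2>r$. Next, $\E(\psi_r(X))$ equals $\E(\psi_\ell(X))$ times the difference between the ratio and $r$. Under the stated bounds, $V$ therefore has the sign of $R-r$, and $V_2$ has the sign of $R_2-r$. Take $r=R$.
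\end{proof}

\section{Classes of objectives}\label{sec:classes}
The index often need not be computed. We first give a shape condition that unifies the earlier reductions, and then prove two characterizations in terms of the objective itself.

\subsection{Concave and convex pieces}

\begin{corollary}\label{cor:shape}
Let {\rm Assumptions \ref{ass:phi}} and {\rm\ref{ass:psi}} hold. Suppose that for each $\lambda>\gamma$ one of the following is true:
\begin{itemize}
\item[\rm(a)] $I$ can be partitioned into two intervals on each of which $h_\lambda$ is concave;
\item[\rm(b)] for some $-\infty\le t_1\le t_2\le\infty$, the function $h_\lambda$ is concave on $\{x\le t_1\}$, convex on $\{t_1\le x\le t_2\}$ and concave on $\{x\ge t_2\}$.
\end{itemize}
Then $\kappa$ is unimodal, and a two-point distribution is extremal at every unsaturated pair.
\end{corollary}

\begin{proof}
Suppose that $x_1<x_2<x_3$ and $\kappa(x_2)<\lambda<\min\{\kappa(x_1),\kappa(x_3)\}$. Then $\lambda>\gamma$. All Jensen gaps of $h_\lambda$ at $x_2$ are negative, so in case (b) we have $x_2\notin(t_1,t_2)$. In both cases $h_\lambda$ is concave on $\{x\le x_2\}$ or on $\{x\ge x_2\}$. Proposition \ref{prop:index}(v) gives $\kappa(x_1)\le\lambda$ or $\kappa(x_3)\le\lambda$, a contradiction. Now apply Theorem \ref{thm:global}(i).
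\end{proof}

For $\varphi(x)=x^2$, case (b) covers the convex-concave derivatives of \cite{BD,Pop}. Case (a) covers the objectives of \cite{KLV}. To see this, let $r\ge0$, or let $\psi_\ell$ be constant on each side of $t$; a restriction of this kind is implicit in the Jensen step of \cite{KLV}. Then $\psi_r$ is concave and non-decreasing on each side of $t$, so $\gamma=0$. Raise $\psi_r(t)$ to the larger one-sided limit. The function becomes upper semicontinuous and satisfies (a). This change does not lower $V$. It does not affect $V_2$ either, because an atom at $t$ can be approached from both sides along feasible pairs.

Thus, when $(\mu,s)$ is unsaturated for these $\psi_r$, the conclusion of \cite[Theorem 2.1]{KLV} holds without its hypothesis on moving the right atom. In the other cases, Theorem \ref{thm:exact}(ii) and (iii) give the exact replacement for that hypothesis.

The next three examples have $I=\R$ and $\gamma=0$. None of them is covered by \cite{KLV}.

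\head{Partial moments.} Let $\psi(x)=\max\{x-t,0\}^q$ and $\varphi(x)=|x-\mu|^p$, with $1<q<p$ and $t\ge\mu$. On $(t,\infty)$ the derivative of $\psi''/\varphi''$ has the sign of $(q-2)(x-\mu)+(2-p)(x-t)$, which is decreasing in $x$. So $\psi''/\varphi''$ is unimodal, and (b) holds. Since no affine function lies above $\psi$, we have $\kappa>0$ everywhere. A two-point distribution is therefore extremal for every $s>0$.

\head{Conditional moments.} Consider $\E((X-t)^q\mid X>t)$ with $1<q<2$, $t<\mu$ and $\varphi(x)=x^2$. For $r\ge0$, the function $\psi_r$ equals $(x-t)^q-r$ for $x>t$ and $0$ otherwise. It satisfies (b) with $t_1=t$, and again $\kappa>0$. Proposition \ref{prop:frac} gives $R_2=R$.

\head{An objective with two convex regions.} Let $\psi(x)=1/(1+x^2)$ and $\varphi(x)=x^2$. Corollary \ref{cor:shape} does not apply, but \eqref{eq:smooth} gives
\[
\kappa(x)=\sup_y\frac{x^2(1+y^2)-(xy-1)^2}{(1+x^2)^2(1+y^2)}=\frac{x^2}{(1+x^2)^2}.
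\]
Condition \ref{cond} holds, with components $(-\infty,0)$ and $(0,\infty)$. For $\mu\ne0$, criterion \eqref{eq:criterion} selects the pair with $v_1v_2=1$, and $V=1-\mu^2/(1+s)$.

\subsection{Reduction for every dispersion measure}\label{sec:universal}
Let $I=\R$, and let $\psi$ be continuous with $|\psi(x)|\le M(1+|x|)$ for some $M$. Then $\gamma=0$ for every $\varphi$. By Proposition \ref{prop:index}(i), the set $O=\{\kappa>0\}$ consists of the points at which no line supports $\psi$ from above. In particular, it does not depend on $\varphi$. The next theorem shows that the two concave pieces of \cite{KLV} are needed, but only within each component of $O$.

\begin{theorem}\label{thm:universal}
For such $\psi$, the reduction holds for every $\varphi$ satisfying {\rm Assumption \ref{ass:phi}} and every admissible $(\mu,s)$ if and only if each component $(\alpha,\beta)$ of $O$ has both of the following properties.
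\begin{itemize}
\item[\rm(i)] For some $t\in(\alpha,\beta)$, the function $\psi$ is concave on $(\alpha,t]$ and on $[t,\beta)$.
\item[\rm(ii)] If $\alpha$ and $\beta$ are finite, the line $L$ that interpolates $\psi$ at these points equals $\psi$ on $(-\infty,\alpha]$ or on $[\beta,\infty)$.
\end{itemize}
Both properties remain necessary if only continuously differentiable $\varphi$ are considered.
\end{theorem}

\begin{proof}
Assume (i) and (ii), and fix $\varphi$. Let $x\in(\alpha,t]$ with $\lambda=\kappa(x)<\infty$. Since $\lambda>0$, the function $h_\lambda$ is concave on the closure of $(\alpha,x]$, so $\kappa\le\lambda$ there by Proposition \ref{prop:index}(v). Thus $\kappa$ is non-decreasing on $(\alpha,t]$, and likewise non-increasing on $[t,\beta)$. Theorem \ref{thm:global}(i) now covers the unsaturated pairs. If $\mu\in(\alpha,\beta)$ and $s\ge s^*(\mu)$, there are feasible pairs $(v_1,\beta)$ and $(\alpha,v_2)$ with $v_1\le\alpha$ and $v_2\ge\beta$. By (ii), one of them meets the criterion of Theorem \ref{thm:exact}(ii). For $\mu\notin O$, use Theorem \ref{thm:exact}(iii).

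Suppose that (i) fails. Then there are points $t_1<t_2$ in $(\alpha,\beta)$, neither of which has a neighborhood on which $\psi$ is concave. Put $m=(t_1+t_2)/2$ and $\eta=(t_2-t_1)/4$. Let $\varphi_0(x)=(x-m)^2$ for $|x-m|\le\eta$, and $\varphi_0(x)=2\eta|x-m|-\eta^2$ otherwise. Take $\varphi(x)=\varphi_0(x)+\eps(x-m)^2$ with $\eps>0$. By linear growth, there is a $\lambda_0>0$ with $\psi(x)-\lambda_0\varphi_0(x)<\psi(m)$ whenever $|x-m|\ge\eta$. Hence, for every $\eps$, the function $h_{\lambda_0}$ has a maximizer within distance $\eta$ of $m$, and $\kappa\le\lambda_0$ there. On the other hand, arbitrarily near each $t_i$ there is a triple with $D\psi>0$, on which $D\varphi$ is proportional to $\eps$. For small $\eps$, the index therefore exceeds $\lambda_0$ on both sides of the maximizer, and so has a local minimum $c$ in $(\alpha,\beta)$.

The proof of Theorem \ref{thm:global}(ii) now gives a majorant with $\lambda>0$ and contact at points $a<c<b$. Let $\omega(x)=(x-a)(x-c)(x-b)$, and add to $\varphi$ a small positive multiple of $\omega^2/(1+\omega^2)$. This term is bounded and has a bounded second derivative, so Assumption \ref{ass:phi} still holds. The contact set becomes exactly $\{a,c,b\}$. The uniform distribution on these points is then the only extremal distribution for its own $(\mu,s)$. Since $\kappa(\mu)\ge\lambda>0$, the reduction fails by Theorem \ref{thm:exact}.

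Finally, suppose that (ii) fails. By Proposition \ref{prop:index}(iii) we have $\psi\le L$, and the inequality is strict on $(\alpha,\beta)$. There are $y_1<\alpha$, $y_2>\beta$ and $\eta>0$ such that it is also strict on $[y_1-\eta,y_1]\cup[y_2,y_2+\eta]$. Take $\mu\in(\alpha,\beta)$, $s>\max\{y_1^2,y_2^2\}$ and
\[
\varphi(x)=x^2+A\operatorname{dist}(x,[y_1,y_2])^2,\qquad A>0.
\]
Then $s>s^*(\mu)$. Consider a pair with $\psi=L$ at both atoms. If both lie in $[y_1,y_2]$, then $f(v_1,v_2)<s$. Otherwise $f(v_1,v_2)\ge\min\{f(y_1-\eta,\beta),f(\alpha,y_2+\eta)\}$, which exceeds $s$ for large $A$. No such pair is feasible, and the reduction fails by Theorem \ref{thm:exact}(ii).
\end{proof}

For example, the butterfly payoff $\max\{1-|x|,0\}$ has three concave pieces, yet it reduces for every $\varphi$, because $O=\R\setminus\{0\}$. Its negative reduces for every $\varphi$ as well. There $O=(-1,1)$ is bounded, so Condition \ref{cond} fails. This is the example announced after Theorem \ref{thm:global}.

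\subsection{Additional moment constraints}
Now suppose that $\E(X),\dots,\E(X^{2k-1})$ and $\E(\varphi(X))$ are known, where $k\ge1$. The general theory gives extremal distributions with at most $2k+1$ atoms. We determine when $k+1$ suffice, using the zero counting familiar from Chebyshev systems \cite{KS}. Assumptions \ref{ass:phi} and \ref{ass:psi} are not needed here.

\begin{theorem}\label{thm:moments}
Let $\psi,\varphi\in C^{2k}(I)$ with $\varphi^{(2k)}>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The function $\tau=\psi^{(2k)}/\varphi^{(2k)}$ is unimodal.
\item[\rm(ii)] For every compact interval $K\subseteq I$ and every distribution $\P$ on $K$, some distribution $\Q$ on $K$ with at most $k+1$ atoms gives the same expectations as $\P$ to $X,\dots,X^{2k-1}$ and $\varphi(X)$, and has $\E_\Q(\psi(X))\ge\E_\P(\psi(X))$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), let $K$ have positive length, and let $m$ maximize $\tau$ on $K$. We make two perturbations. First, replace $\tau$ by $\tau-\eps|x-m|$; integrating $2k$ times, this changes $\psi$ by $O(\eps)$ uniformly on $K$. Second, mix $\P$ with the uniform distribution on $K$, with weight $\eps$. The distributions on $K$ with at most $k+1$ atoms form a weakly compact set, so it suffices to treat the perturbed problem and let $\eps\to0$.

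Now $\tau$ is strictly increasing up to $m$ and strictly decreasing after $m$. Moreover, the moment vector of $\P$ is an interior point of the attainable set, because $\P$ has full support and $1,x,\dots,x^{2k-1},\varphi$ are linearly independent. An optimal $\Q$ exists by compactness. As in Proposition \ref{prop:dual}, there are a polynomial $\pi$ of degree less than $2k$ and a number $\lambda$ such that $g=\pi+\lambda\varphi-\psi$ is non-negative on $K$ and vanishes on the support of $\Q$.

Suppose that $g$ has $k+2$ zeros $a<c_1<\dots<c_k<b$. Then $g'$ vanishes at each $c_i$ and between consecutive zeros, so at $2k+1$ points of $(a,b)$. But $g^{(2k)}=(\lambda-\tau)\varphi^{(2k)}$ has at most two zeros. By Rolle's theorem, $g^{(j)}$ has exactly $2k+2-j$ zeros in $[a,b]$ for $1\le j\le2k$, and the largest ones satisfy $b>b_1>\dots>b_{2k}$. Since $g(b_1)\ge0=g(b)$ and $g'$ has no zero in $(b_1,b]$, we get $g'(b)<0$. If $g^{(j)}(b)<0=g^{(j)}(b_j)$ and $j<2k$, then $g^{(j+1)}$, which has no zero in $[b_j,b]$, is negative there. By induction $g^{(2k)}(b)<0$. So $\tau(b)>\lambda$, while $\tau=\lambda$ at two points to the left of $b$. This contradicts the shape of $\tau$, and (ii) follows.

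Now assume that (i) fails. Then there are $x_1<c<x_3$ such that $c$ minimizes $\tau$ on $[x_1,x_3]$ and $\tau(c)<\min\{\tau(x_1),\tau(x_3)\}$. Let $H(x)$ be the divided difference of $h_\lambda$ at the nodes $c_1,c_1,\dots,c_k,c_k,x$. By the Hermite--Genocchi formula, $H(x)$ is the integral of $(\tau-\lambda)\varphi^{(2k)}$ over the convex combinations of these nodes. In particular, it is continuous in the nodes and in $\lambda$.

If $\lambda=\tau(c)$ and all $c_i$ equal $c$, then $H(x_1)>0$ and $H(x_3)>0$. Keeping both inequalities, first increase $\lambda$ slightly, and then choose $c_1<\dots<c_k$ so close to $c$ that $\tau<\lambda$ on $[c_1,c_k]$. Then $H<0$ on $[c_1,c_k]$. Let $a$ and $b$ be the nearest zeros of $H$ to the left and right of this interval. The Hermite interpolant $\pi$ of $h_\lambda$ at the double nodes satisfies
\[
\psi(x)-\lambda\varphi(x)-\pi(x)=H(x)\prod_{i=1}^k(x-c_i)^2\le0\qquad\text{on }K=[a,b],
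\]
with equality only at $a,c_1,\dots,c_k,b$. Let $\P$ be uniform on these $k+2$ points. Any $\Q$ as in (ii) is concentrated on them. By Rolle's theorem, $1,x,\dots,x^{2k-1},\varphi$ form a Chebyshev system of dimension $2k+1\ge k+2$, so the constraints determine the masses. Hence $\Q=\P$, which has too many atoms.
\end{proof}

The number $k+1$ cannot be lowered. If $\Q$ has at most $k$ atoms, then $\varphi$ minus its Hermite interpolant at $k$ double nodes that include them is non-negative and vanishes only at the nodes. So $\Q$ cannot match the moments of a distribution with a density.

The Markov--Krein theorem corresponds to monotone $\tau$. For $k=1$ and $\varphi(x)=x^2$, Theorem \ref{thm:moments} adds a converse to the condition of \cite{BD}. For a ratio with $\psi_\ell>0$, one applies the theorem to $\psi_r$, where $r$ is the ratio under $\P$.

\section{Application to robust pricing}\label{sec:pricing}
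A seller posts a price $\rho$, knowing only that the buyer's valuation has mean $1$ and satisfies $\E(|X-1|^p)=\delta^p$, where $p>1$ and $\delta>0$. The approximation ratio is the best revenue under full information divided by the revenue $\rho\,\P(X\ge\rho)$. For $0<\rho<1$, it is shown in \cite[Section 4.2]{KLV} that the worst-case ratio equals
\begin{equation}\label{eq:price}
\max\{1/w_2,\ v_2/\rho\},
\end{equation}
evaluated at the feasible pair with $v_1=\rho$. An optimal price minimizes \eqref{eq:price}.

Let $\rho_1$ be the price at which the two terms agree, and let $\rho_2$ be any global minimizer of $v_2/\rho$. Conjecture 4.1 of \cite{KLV} has two parts. For $p<2$, there should be a threshold $t(p)$ such that $\rho_1$ is the smaller price, and optimal, for $\delta<t(p)$, while $\rho_2$ takes this role for $\delta>t(p)$. For $p\ge2$, the price $\rho_1$ should always be the smaller one, and optimal. For $z>0$ define
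\begin{gather*}
N(z)=\Big(\frac{z+z^p}{1+z}\Big)^{1/p},\qquad \Delta(z)=\frac{zN(z)}{1+2z},\\
G_p(z)=1+pz^{p-1}+(2-p)z+(2p-1)z^p-pz^2-(2-p)z^{p+1}.
\end{gather*}

\begin{theorem}\label{thm:pricing}
\mbox{}
\begin{itemize}
\item[\rm(i)] Let $1<p<2$. Then $G_p$ has a unique positive zero $z_p$; put $t(p)=\Delta(z_p)$. If $\delta<t(p)$, then $\rho_1<\rho_2$ and $\rho_1$ is optimal. If $\delta>t(p)$, then $\rho_2<\rho_1$ and $\rho_2$ is optimal.
\item[\rm(ii)] Let $p\ge2$. Then $\rho_1<\rho_2$ for every $\delta$. There is a constant $p^*\in(3,4)$ such that $\rho_1$ is optimal for every $\delta$ if and only if $p\le p^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $z=(v_2-1)/(1-\rho)$. Then $1/w_2=1+z$, and the dispersion constraint reads $(1-\rho)N(z)=\delta$. We have
\[
\frac{N'(z)}{N(z)}=\frac{1+pz^{p-1}+(p-1)z^p}{p(1+z)(z+z^p)}>0,
\]
and both $N$ and $\Delta$ increase from $0$ to $\infty$. So $\rho$ is an increasing function of $z$ on $Z=\{z:N(z)>\delta\}$. Also $v_2/\rho=1+B(z)$, where
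\[
B(z)=\frac{\delta(1+z)}{N(z)-\delta}
\]
tends to $\infty$ at both ends of $Z$. We have to minimize $\max\{z,B(z)\}$.

For $c>0$ and $z\in Z$, the difference $c-B(z)$ has the sign of $cN(z)/(1+z+c)-\delta$. Taking $c=z$ shows that $\rho_1$ corresponds to the unique $z_1$ with $\Delta(z_1)=\delta$, and that $B(z)>z$ for $z<z_1$. Taking $c=z_1$ shows that $z_1-B(z)$ has the sign of $F(z)-F(z_1)$, where $F(z)=N(z)/(1+z+z_1)$. Differentiation gives
\[
(1+z+z_1)^2F'(z)=\frac{N(z)G_p(z)}{p(1+z)(z+z^p)}+(z_1-z)N'(z).
\]
This has three consequences.
\begin{itemize}
\item[(A)] If $z<z_1$ and $G_p\ge0$ on $[z,z_1]$, then $B(z)>z_1$. In particular, $\rho_1$ is optimal if $G_p\ge0$ on $(0,z_1]$.
\item[(B)] If $z>z_1$ and $G_p\le0$ on $[z_1,z]$, then $B(z)>z_1$.
\item[(C)] If $G_p(z_1)>0$, then $B<z_1$ just to the right of $z_1$. If $G_p(z_1)<0$, then $B<z_1$ just to the left of $z_1$, so $\rho_1$ is not optimal.
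\end{itemize}

(i) For $1<p<2$, a term-by-term inspection shows that $G_p(z)/z^2$ decreases strictly from $\infty$ to $-\infty$. This gives $z_p$. If $\delta<t(p)$, then $z_1<z_p$. By (A) and (C), $\rho_1$ is optimal and all minimizers of $B$ exceed $z_1$. If $\delta>t(p)$, then (B) and (C) place all minimizers of $B$ below $z_1$. There $B(z)>z$, so they also minimize $\max\{z,B(z)\}$.

(ii) For $p\ge2$ and $z\ge1$ we have $G_p(z)>0$, because $pz^{p-1}\ge(p-2)z$ and $(2p-1)z^p\ge pz^2$. Next,
\[
\frac{\delta}{B(z)}=\frac{N(z)}{1+z}-\frac{\delta}{1+z},
\]
and the first term on the right is invariant under $z\mapsto1/z$. So every minimizer of $B$ is at least $1$. This proves $\rho_1<\rho_2$ if $z_1<1$. If $z_1\ge1$, the same conclusion follows from (A) and (C).

By (A) and (C), $\rho_1$ is optimal for every $\delta$ exactly when $G_p\ge0$ on $[0,1]$. For $0<z<1$,
\[
\frac{G_p(z)}{p}=(1+2z)\int_z^1u^{p-1}\,du+(1+z)^2z^{p-1}-z(1+z)
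\]
is decreasing in $p$. Moreover,
\[
G_3(z)=1-z+5z^3+z^4,\qquad G_4(z)=(1+z)^2(2z-1)(z^2+2z-1).
\]
The first is positive on $[0,1]$, and the second is negative on $(\sqrt2-1,1/2)$. By continuity, the values $p\ge2$ with $G_p\ge0$ on $[0,1]$ form an interval $[2,p^*]$ with $3<p^*<4$.
\end{proof}

Numerically, $p^*\approx3.98$. For $p=4$, neither candidate price is optimal when $\Delta(\sqrt2-1)<\delta<\Delta(1/2)$, for instance at $\delta=0.18$. In that range a price slightly below $\rho_1$ does better than both.

\section{Conclusion and future research}\label{sec:concl}
The index $\kappa$ gives the tight mean-dispersion bound, decides whether two atoms suffice, and locates the third atom when one occurs. The reductions for piecewise concave objectives and for convex-concave derivatives both turn out to be statements that $\kappa$ is unimodal.

Two questions remain. Theorem \ref{thm:moments} concerns smooth objectives and all compact subintervals at once, and we do not have an analogue of Theorem \ref{thm:exact} for a single vector of higher moments. Also, the index requires strict convexity of $\varphi$, so the mean absolute deviation, which is treated separately in \cite{KLV}, falls outside our results.

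\begin{thebibliography}{99}
\bibitem{BD} J.R. Birge and J.H. Dul\'a. Bounding separable recourse functions with limited distribution information. \emph{Annals of Operations Research}, 30:277--298, 1991.
\bibitem{dLL} J. de Leeuw and K. Lange. Sharp quadratic majorization in one dimension. \emph{Computational Statistics \& Data Analysis}, 53:2471--2484, 2009.
\bibitem{Din} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13:492--498, 1967.
\bibitem{GPT} Y. Giannakopoulos, D. Po\c{c}as and A. Tsigonias-Dimitriadis. Robust revenue maximization under minimal statistical information. \emph{ACM Transactions on Economics and Computation}, 10(3), 2023.
\bibitem{KS} S. Karlin and W.J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Kem} J.H.B. Kemperman. The general moment problem, a geometric approach. \emph{Annals of Mathematical Statistics}, 39:93--122, 1968.
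\bibitem{KLV} P. Kleer, J.S.H. van Leeuwaarden and B. Verseveldt. Distribution-free expectation operators for robust pricing and stocking with heavy-tailed demand. arXiv:2409.17962, 2024.
\bibitem{LB} J.G. Liao and A. Berg. Sharpening Jensen's inequality. \emph{The American Statistician}, 73:278--281, 2019.
\bibitem{Pop} I. Popescu. Robust mean-covariance solutions for stochastic optimization. \emph{Operations Research}, 55:98--112, 2007.
\bibitem{Rog} W.W. Rogosinski. Moments of non-negative mass. \emph{Proceedings of the Royal Society of London A}, 245:1--27, 1958.
\bibitem{SM} K. Salako and R.T. Muhammad. Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315, 2026.
\bibitem{Tim} A.M. Timpanaro. A convex analysis approach to tight expectation inequalities. arXiv:2102.12352, 2021.
\bibitem{EKL} T.S.G. van Eck, P. Kleer and J.S.H. van Leeuwaarden. Robust competitive ratio for deterministic monopoly pricing. arXiv:2509.06619, 2025.
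\bibitem{vE} W.J.E.C. van Eekelen. A generalized moment approach to sharp bounds for conditional expectations. arXiv:2401.00090, 2024.
\end{thebibliography}

\end{document}
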